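\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\KK}{\mathcal K}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gra}{\operatorname{gra}}

\title{Exact convergence exponents of an implicit Newton-like inertial dynamical system and its discretization\\ for maximally comonotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the implicit Newton-like inertial system and the inertial algorithm that Tan, Hu and Fang introduced for maximally comonotone inclusions. For damping and extrapolation parameters with $\alpha>\gamma+2$, they proved weak convergence and $o(1/t)$ rates. We show that convergence is guaranteed exactly when $\alpha\ge\gamma+1$, and we find the optimal residual rate in this range. Under a H\"older error bound with exponent $\nu/(1+\nu)$, we prove strong convergence for all $\alpha>\gamma+1$, and we show that the worst-case decay exponent of the velocity equals
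\[
1+\min\{\gamma,\ \nu,\ \max\{\alpha-\gamma-1,\ \nu/2\}\}.
\]
The exponent of the residual is also determined, except in one region of small $\gamma$. Part of the lower bounds comes from a nonlinear operator that moves the oscillation of a trajectory to lower and lower frequencies. All results hold in both continuous and discrete time.
\end{abstract}

\section{Introduction}\label{sec1}

Consider a real Hilbert space $\HH$ and an operator $\A:\HH\to2^{\HH}$ whose zero set $S:=\A^{-1}(0)$ is nonempty. We are concerned with the speed at which inertial methods solve the problem
\begin{equation}\label{problem}
\text{find } x^*\in\HH \text{ such that } 0\in\A(x^*).
\end{equation}

For $\A=\nabla f$, Su et al.\ \cite{Su} modelled Nesterov's method by $\ddot x+\frac\alpha t\dot x+\nabla f(x)=0$. Alecsa et al.\ \cite{Alecsa} evaluated the gradient at an extrapolated point, which produces an implicit Hessian damping. Attouch and Peypouquet \cite{AP} treated maximally monotone operators through the Yosida regularization $\A_\eta$. For a maximally $\rho$-comonotone operator, Tan, Hu and Fang studied a system with an explicit correction term in \cite{Tan1}. In \cite{Tan2} they introduced the implicit system
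\begin{equation}\label{DS}
\ddot x(t)+\frac\alpha t\dot x(t)+\frac\beta t\A_\eta(z(t))=0,\qquad z(t)=x(t)+\frac t\gamma\dot x(t),\qquad t\ge t_0>0,
\end{equation}
where $\alpha,\beta,\gamma>0$, and its discretization
\begin{equation}\label{AL}
z_n=x_n+\frac n\gamma(x_n-x_{n-1}),\qquad
x_{n+1}=x_n+\Big(1-\frac\alpha n\Big)(x_n-x_{n-1})-\frac\beta n\A_\eta(z_n),\qquad n\ge1 .
\end{equation}
Their theorems assume $\eta>\max\{-2\rho,0\}$ and $\alpha>\gamma+2$, and for \eqref{AL} also $\beta<2\gamma(\rho+\eta)$. They state that $x$ converges weakly to a zero, and that the velocity and the residual $\|\A_\eta(z)\|$ are $o(1/t)$ and square integrable with weight $t$.

Residuals of order $o(1/t)$ are known for several related methods \cite{BCN,BN,TD,YZ}; see \cite{TangDong} for comonotone splitting. The closest result is due to Bo\c t et al.\ \cite{BCF}, who considered
\begin{equation}\label{BCF}
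\ddot z+\frac\alpha t\dot z+\frac d{dt}B(z)+\frac{\gamma+1}tB(z)=0
\end{equation}
with $B$ monotone and Lipschitz, together with a discrete counterpart. The curve $z$ in \eqref{DS} solves \eqref{BCF} with $B=\frac\beta\gamma\A_\eta$. In our notation their $o(1/t)$ rate also requires $\alpha>\gamma+2$, and they show by a rotation that it can fail at $\alpha=\gamma+2$. Strong convergence has been obtained by adding a Tikhonov term \cite{Tan3,SAHM}.

Faster rates can be expected under an error bound $\dist(y,S)\le\kappa\dist(0,\A y)^{\nu/(1+\nu)}$. Under such a bound, Borwein et al.\ \cite{BLT} proved that averaged iterations converge in norm at the rate $O(n^{-\nu/2})$. Park and Ryu \cite{PR} obtained residuals of order $n^{-1-\nu}$ under a stronger growth condition, by restarting an anchored method. Aujol et al.\ \cite{ADR} found optimal rates for Nesterov's gradient dynamics under geometric conditions. The recent preprint \cite{MS} gives norm rates under metric subregularity for the Yosida flow and a family of inertial dynamics. We know of no published determination of the worst-case exponents of \eqref{DS} or \eqref{AL} under an error bound.

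Our results are expressed through
\[
a:=\alpha-\gamma-1,\qquad \bar a:=\min\{a,1\},
\]
so that \cite{Tan2} covers $a>1$. They hold for $\eta>\max\{-\rho,0\}$. They apply to \eqref{DS}, and to \eqref{AL} when $\beta<2\gamma(\rho+\eta)$, a condition that we show to be necessary.
\begin{itemize}
\item \emph{Weak convergence.} It holds for all operators and initial data if and only if $a\ge0$.
\item \emph{Point and integral estimates.} The velocity estimates of \cite{Tan2} hold for all $a>0$. The residual is $o(t^{-(1+\bar a)/2})$ for all $a\ge0$, and this is optimal.
\item \emph{Exact exponents under the error bound.} For $a>0$ the convergence is strong. Put
\begin{equation}\label{pq}
p_0:=\min\{\nu,\max\{a,\tfrac\nu2\}\},\quad p_*:=\min\{\gamma,p_0\},\quad
q(p):=p+\tfrac12+\tfrac12\min\{1,(a-p)_+\}.
\end{equation}
The worst-case exponent of the velocity is $1+p_*$. That of the residual is at least $q(p_*)$, with equality if $\gamma\ge p_0$ or $a\ge\gamma+1$.
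\end{itemize}
Here the worst-case exponent is the supremum of those $s$ for which $O(t^{-s})$ is guaranteed. The third item is our main result. For $\gamma\ge\nu$ it gives four regimes:
\begin{center}
\begin{tabular}{l|cccc}
 & $0<a\le\nu/2$ & $\nu/2\le a\le\nu$ & $\nu\le a\le\nu+1$ & $a\ge\nu+1$\\ \hline
velocity & $1+\nu/2$ & $1+a$ & $1+\nu$ & $1+\nu$\\
residual & $(1+\nu)/2$ & $a+1/2$ & $(1+a+\nu)/2$ & $1+\nu$
\end{tabular}
\end{center}
In particular, if $\gamma>\nu$ and $\alpha>\gamma+2+\nu$, the unmodified algorithm \eqref{AL} has residual $O(n^{-1-\nu})$, without restarts or knowledge of $\kappa$.

Several ideas in the proofs come from earlier work. We view $x$ as an average of $z$, as in \cite{ABN}, and $z$ as an anchored flow \cite{SPR} whose anchor moves; compare \cite{YZ}. The proof of Theorem~\ref{thEB} uses the principle behind Baillon's ergodic theorem \cite{Baillon}, that time averages are almost zeros. Example~\ref{ex2} prescribes an orbit and applies Kirszbraun's theorem, as Genel and Lindenstrauss \cite{GL} and Bauschke and Tung \cite{BT} do. The additional difficulty here is that the extension must satisfy an error bound.

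Section~\ref{sec2} collects notation and tools. Sections~\ref{sec3} and~\ref{sec4} prove the upper bounds for \eqref{DS} and \eqref{AL}. Section~\ref{sec5} contains the examples that prove the lower bounds, and Section~\ref{sec6} states what remains open.

\section{Notations and preliminaries}\label{sec2}

We follow \cite{BC}, where the standard facts used below can be found. We write $J_\eta^{\A}=(\Id+\eta\A)^{-1}$ and $\A_\eta=(\Id-J^{\A}_\eta)/\eta$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\begin{definition}[\cite{BMW}]
A set $G\subset\HH\times\HH$, or the operator with graph $G$, is \emph{$\rho$-comonotone} if $\langle y-\tilde y,v-\tilde v\rangle\ge\rho\|v-\tilde v\|^2$ for all $(y,v),(\tilde y,\tilde v)\in G$. It is \emph{maximally} so if no larger set has this property. For $\rho>0$ we also say \emph{$\rho$-cocoercive}.
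\end{definition}

\begin{proposition}[{\cite[Proposition 3.7]{BDP}}]\label{res}
Let $\A$ be $\rho$-comonotone and $\eta>\max\{-\rho,0\}$. Then $J_\eta^{\A}$ is single-valued, and its domain is $\HH$ if and only if $\A$ is maximally $\rho$-comonotone.
\end{proposition}

From now on $\A$ is maximally $\rho$-comonotone, $S\ne\emptyset$ and $\eta>\max\{-\rho,0\}$. Set
\[
B:=\tfrac\beta\gamma\A_\eta,\qquad \sigma:=\gamma(\rho+\eta)/\beta .
\]
Since $\gra\A=\{(y-\eta\A_\eta y,\A_\eta y):y\in\HH\}$, the map $B:\HH\to\HH$ is $\sigma$-cocoercive and its zero set is $S$. So $B$ is Lipschitz and maximally monotone, and $S$ is closed and convex. Conversely, by the same formula and Proposition~\ref{res}, every $\sigma$-cocoercive $B:\HH\to\HH$ comes from a maximally $\rho$-comonotone $\A$.

\begin{definition}
Let $\nu>0$ and $\mu:=\nu/(1+\nu)$. We say that $\A$ satisfies $(\mathrm{EB}_\nu)$ if, for each bounded set $\Omega$, there is $\kappa$ such that $\dist(y,S)\le\kappa\|v\|^\mu$ whenever $y\in\Omega$ and $v\in\A y$.
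\end{definition}

Only small $v$ matter in this definition. Hence $(\mathrm{EB}_\nu)$ becomes stronger as $\nu$ increases. By the formula for $\gra\A$, it holds for $\A$ if and only if it holds for $B$.

\begin{lemma}\label{kir}
Let $G$ be a $K$-cocoercive set, and let $\KK$ be a closed convex set containing $y-2Kv$ for all $(y,v)\in G$. Then $G$ lies in the graph of a $K$-cocoercive $N:\HH\to\HH$ with $(\Id-2KN)(\HH)\subset\KK$.
\end{lemma}
\begin{proof}
Cocoercivity says that $y\mapsto y-2Kv$ is well defined and nonexpansive. By the Kirszbraun--Valentine theorem it has a nonexpansive extension $R:\HH\to\HH$. Take $N=(\Id-P_{\KK}R)/(2K)$.
\end{proof}

\begin{lemma}[Opial \cite{Opial}]\label{opial}
Let $z$ be a curve or a sequence. If $\|z(t)-y\|$ converges for each $y\in S$, and all weak sequential cluster points of $z$ lie in $S$, then $z$ converges weakly to a point of $S$.
\end{lemma}

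We use one notation for both time scales. For \eqref{DS}, put $\delta=0$ and let $f'$ be the derivative. For \eqref{AL}, put $\delta=1$ and $t_0=1$, write $f(n)=f_n$, and let
\[
f'(t):=f(t+1)-f(t),\qquad \int_r^tf:=\sum_{r\le n<t}f(n).
\]
In the latter case, times and shifts at which a solution is evaluated are integers. In both cases $(\|f\|^2)'=2\langle f,f'\rangle+\delta\|f'\|^2$. Define
\[
u:=z-x,\qquad w:=u/t,\qquad g:=Bz,\qquad D:=\|u\|^2/t+\|g\|^2,\qquad \Delta_hf(t):=f(t+h)-f(t).
\]
Both \eqref{DS} and \eqref{AL} say that $x'(t-\delta)=\gamma w(t)$ and $tw'=-\alpha w-g$. Substitution in $z=x+tw$ gives the equivalent form
\begin{equation}\label{FO}
x'(t-\delta)=\frac\gamma tu(t),\qquad z'=-a_tu-\ell_tg,
\end{equation}
where
\[
a_t:=\frac at+\frac{\delta\alpha(\gamma+1)}{t^2},\qquad \ell_t:=1+\frac{\delta(\gamma+1)}t .
\]
By the first equation, $x(t)$ is a weighted mean of $x(t_0)$ and the values $z(s)$, $s\le t$. The weight of any bounded time interval tends to zero as $t\to\infty$. Thus $x$ inherits boundedness and weak limits from $z$.

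\section{Convergence properties of the inertial dynamical system}\label{sec3}

\subsection{Existence and uniqueness}

For $\delta=0$, the right-hand side of \eqref{FO} is continuous in $t$ and globally Lipschitz in $(x,z)$, uniformly on compact subintervals of $(0,\infty)$. By the Cauchy--Lipschitz theorem, data at any positive time determine a unique $C^2$ solution of \eqref{DS} on $(0,\infty)$.

\subsection{Convergence analysis}

Assume $a\ge0$ and $\sigma>\delta/2$. Lemmas~\ref{energy} and~\ref{incr} are proved here for $\delta=0$, and in Section~\ref{sec4} for $\delta=1$. The other proofs of this section are written for both values of $\delta$. In the two lemmas, $c$, $C$ and a sufficiently large time $t_1$ depend only on $\alpha,\gamma,\sigma,t_0$.

\begin{lemma}\label{energy}
For $y\in S$ let $E_y(t):=\|z(t)-y\|^2+k_t\|x(t-\delta)-y\|^2$, where $k_t:=ta_t/\gamma$. Then
\[
E_y'\le-\frac{2a}t\Big(1-\frac Ct\Big)\|u\|^2-c\|g\|^2\qquad(t\ge t_1\ge2C).
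\]
\end{lemma}
\begin{proof}[Proof for $\delta=0$]
By \eqref{FO}, $E_y'=-\frac{2a}t\|u\|^2-2\langle g,z-y\rangle$, and $\langle g,z-y\rangle\ge\sigma\|g\|^2$.
\end{proof}

For $\delta=0$, $E_y$ is a multiple of the energy $\varepsilon_\gamma$ of \cite{Tan2}. The next lemma compares the trajectory with its own time shifts.

\begin{lemma}\label{incr}
If $h>0$ and $\max\{h,t_1\}\le r\le t$, then
\begin{multline*}
t^{2a}\|\Delta_hz(t)\|^2+\int_r^ts^{2a}\|\Delta_hg\|^2\,ds\\
\le C\Big(r^{2a}\|\Delta_hz(r)\|^2+h^2\int_r^{t+h}s^{2a-2}D\,ds+ht^{2a-2}\int_t^{t+h}\|u\|^2ds\Big).
\end{multline*}
\end{lemma}
\begin{proof}[Proof for $\delta=0$]
Put $Z=\Delta_hz$, $X=\Delta_hx$ and $U(t)=\int_t^{t+h}\|u\|^2$. We begin with two facts valid for both values of $\delta$. By \eqref{FO} and the Cauchy--Schwarz inequality,
\begin{equation}\label{X}
\|X(t)\|^2\le\frac{\gamma^2h}{t^2}U(t+\delta),\qquad\text{and}\qquad
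\Delta_hw=\frac{Z-X}{t+h}-\frac{h\,u}{t(t+h)} .
\end{equation}
Since $Z+X=\Delta_hu+2X$ and $2\langle\Delta_hu,u\rangle\le\Delta_h\|u\|^2=U'$, it follows that
\begin{equation}\label{alg}
-2\langle Z+X,\Delta_hw\rangle\le-\frac{2\|Z\|^2}{t+h}+\frac{h\,U'}{t(t+h)}+CF,\qquad
F:=\frac h{t^3}U(t+\delta)+\frac{h^2}{t^2}D .
\end{equation}
Define
\[
\Phi(t):=\|Z(t)\|^2-\frac a\gamma\|X(t-\delta)\|^2-\frac{ah\,U(t)}{t(t+h)},
\]
so that
\begin{equation}\label{Phi}
\Phi\le\|Z\|^2\le\Phi+ChU/t^2 .
\end{equation}
Now let $\delta=0$. We have $Z'=-a\Delta_hw-\Delta_hg$, $X'=\gamma\Delta_hw$ and $\langle Z,\Delta_hg\rangle\ge\sigma\|\Delta_hg\|^2$. Therefore
\[
\Big(\|Z\|^2-\frac a\gamma\|X\|^2\Big)'\le-2a\langle Z+X,\Delta_hw\rangle-2\sigma\|\Delta_hg\|^2 .
\]
With \eqref{alg} and \eqref{Phi} this gives
\[
\Phi'\le-\frac{2a}{t+h}\Phi-2\sigma\|\Delta_hg\|^2+CF .
\]
Multiply by $(t+h)^{2a}\asymp t^{2a}$ and integrate. Fubini's theorem gives $\int_r^ts^{2a}F\le Ch^2\int_r^{t+h}s^{2a-2}D$. Applying \eqref{Phi} at both endpoints proves the claim.
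\end{proof}

We deduce pointwise bounds in terms of the dissipation $D$. The last one shows that the residual at time $t$ is controlled by what is dissipated after time $\sqrt t$.

\begin{proposition}\label{window}
For all large $t$,
\begin{align}
\|u(t)\|^2&\le C\int_{t/2}^{2t}D,\label{W1}\\
\|g(t)\|^2+\int_{t/2}^t\|g'\|^2&\le\frac Ct\int_{t/4}^{t/2}\|g\|^2+\frac C{t^2}\int_{t/4}^{2t}D,\label{W2}\\
t^{2a}\|g(t)\|^2&\le C\int_{\sqrt t}^{2t}s^{2a-2}D(s)\,ds.\label{W3}
\end{align}
\end{proposition}
\begin{proof}
Let $T$ be large and $0<h\le T$. Write $\Delta_hz(r)=u(r+h)-u(r)+\Delta_hx(r)$, use \eqref{X}, and average the squared norm over $r\in[T,2T)$. This shows that
\begin{equation}\label{good}
\|\Delta_hz(r)\|^2\le C\int_T^{4T}D\qquad\text{for some }r\in[T,2T).
\end{equation}
Take $T=t/2$ and $h\in[T/2,T)$. Lemma~\ref{incr}, started at this $r$, gives $\|\Delta_hz(t)\|^2\le C\int_{t/2}^{2t}D$. Since $u(t)=u(t+h)-\Delta_hz(t)+\Delta_hx(t)$, averaging over $h$ proves \eqref{W1}.

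In Lemma~\ref{incr}, take $h=1$ if $\delta=1$. If $\delta=0$, divide by $h^2$ and let $h\downarrow0$, using Fatou's lemma and the local Lipschitz continuity of $g$. In both cases
\begin{equation}\label{diff}
t^{2a}\|z'(t)\|^2+\int_r^ts^{2a}\|g'\|^2\le C\Big(r^{2a}\|z'(r)\|^2+\int_r^{t+1}s^{2a-2}D+t^{2a-2}\|u(t)\|^2\Big).
\end{equation}
Average over $r\in[t/4,t/2)$, and use \eqref{W1} and $\|z'+\ell_tg\|\le C\|u\|/t$. This proves \eqref{W2}.

Let $I$ be the integral in \eqref{W3}, and let $H=\lceil\sqrt t\,\rceil$. By \eqref{W1}, $\|u\|^2\le Ct^{2-2a}I$ on $[t/4,t]$. For each $0<h\le H$, \eqref{good} gives $r\in[H,2H)$ with $r^{2a}\|\Delta_hz(r)\|^2\le CH^2I$. Lemma~\ref{incr} then yields
\begin{equation}\label{shift}
\sup_{t/4\le s<t/2}\|\Delta_hz(s)\|^2+\int_{t/4}^{t/2}\|\Delta_hg\|^2\le CH^2t^{-2a}I .
\end{equation}
Integrating \eqref{FO} over $[s,s+H)$, we obtain
\[
\Big(\int_0^H\ell_{s+h}\,dh\Big)g(s)=-\Delta_Hz(s)-\int_0^H\big(a_{s+h}u(s+h)+\ell_{s+h}\Delta_hg(s)\big)\,dh .
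\]
Hence $\|g(s)\|^2\le Ct^{-2a}I+\frac CH\int_0^H\|\Delta_hg(s)\|^2dh$ for $s\in[t/4,t/2)$. Integrate in $s$ and use \eqref{shift} and $H^2\le Ct$. We get $\frac1t\int_{t/4}^{t/2}\|g\|^2\le Ct^{-2a}I$, and \eqref{W2} gives \eqref{W3}.
\end{proof}

\begin{theorem}\label{thC}
Let $\alpha\ge\gamma+1$ and let $x$ solve \eqref{DS}.
\begin{enumerate}
\item[(i)] If $a>0$, then $\int^\infty t\|\dot x\|^2dt<\infty$. If $a\ne1$, then $\int^\infty t^{\bar a}\|\A_\eta(z)\|^2dt<\infty$; for $a=1$ this holds with weight $t/\log t$. In all cases $\int^\infty t^{1+\bar a}\|\frac d{dt}\A_\eta(z)\|^2dt<\infty$.
\item[(ii)] $\|\A_\eta(z(t))\|=o(t^{-(1+\bar a)/2})$. If $a>0$, then $\|\dot x(t)\|=o(1/t)$.
\item[(iii)] $x(t)$ and $z(t)$ converge weakly to the same point $x_\infty\in S$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{energy}, each $E_y$ converges and $\int^\infty\|g\|^2<\infty$. Also $z$ is bounded, and hence so are $x$ and $u$.

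If $a=0$, then $\int_{t/4}^{2t}D$ is bounded, and \eqref{W2} gives $\|g\|^2=o(1/t)$. If $a>0$, then $\int^\infty D<\infty$. With \eqref{W1} this gives $u\to0$ and both velocity estimates. Moreover, \eqref{W3} gives $t^{1+\bar a}\|g(t)\|^2\le C\int_{\sqrt t}^\infty D\to0$. This proves (ii).

Let $a>0$, and let $m(t)$ be the weight of the residual in (i). In each of the cases $a<1$, $a=1$ and $a>1$ we have $\int_{s/2}^{s^2+1}m(t)t^{-2a}dt\le Cs^{2-2a}$. So \eqref{W3} and Fubini's theorem give $\int^\infty m\|g\|^2<\infty$. For $a=1$, the last claim in (i) follows from \eqref{diff}. For any other $a\ge0$, multiply \eqref{W2} by $t^{1+\bar a}$ and sum over $t=2^j$.

Finally, $E_y-(1+a/\gamma)\|z-y\|^2\to0$, because $u\to0$ if $a>0$ and $k_t\to0$ if $a=0$. Thus $\|z-y\|$ converges for each $y\in S$. Since $Bz\to0$ and $B$ is maximally monotone, the weak cluster points of $z$ lie in $S$. Lemma~\ref{opial} applies to $z$, and $x$ inherits its weak limit.
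\end{proof}

\begin{remark}
For $a>1$ this recovers the continuous-time theorem of \cite{Tan2}. The rate $o(1/t)$ at $a=1$ is consistent with the counterexample in \cite{BCF}, because the rotation used there is not cocoercive.
\end{remark}

\subsection{Convergence analysis under an error bound}

\begin{theorem}\label{thEB}
Let $\alpha>\gamma+1$, let $\A$ satisfy $(\mathrm{EB}_\nu)$, and let $x$ solve \eqref{DS}. Suppose that
\begin{equation}\label{adm}
0<p<\gamma,\qquad\text{and either}\quad p\le\nu/2\quad\text{or}\quad(p\le\nu\text{ and }p<a).
\end{equation}
Then, with $q$ as in \eqref{pq}:
\begin{enumerate}
\item[(i)] $\|x(t)-x_\infty\|+\|z(t)-x_\infty\|+t\|\dot x(t)\|=O(t^{-p})$.
\item[(ii)] $\|\A_\eta(z(t))\|=O(t^{-q(p)})$ if $a\ne1+p$, and $\|\A_\eta(z(t))\|=O(t^{-1-p}\sqrt{\log t})$ if $a=1+p$.
\end{enumerate}
Every $p\in(0,p_*)$ satisfies \eqref{adm}. So does $p=\nu$ when $\min\{a,\gamma\}>\nu$.
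\end{theorem}
\begin{proof}
Let $\E(t):=\min_{y\in S}E_y(t)$, attained at $y_t$. For $\delta=0$ this function is locally Lipschitz. By Lemma~\ref{energy},
\begin{equation}\label{Edec}
\E'\le-\frac{2a}t\Big(1-\frac Ct\Big)\|u\|^2-c\|g\|^2,\qquad\int_t^\infty D\le C\E(t).
\end{equation}
Since $E_{y_t}$ is nonincreasing and $k_s\ge a/\gamma$, we also have
\begin{equation}\label{ball}
\|z(s)-y_t\|+\|x(s)-y_t\|\le C\sqrt{\E(t)}\qquad(s\ge t).
\end{equation}
So (i) follows once we prove $\E(t)=O(t^{-2p})$.

\emph{Case 1: $p\le\nu/2$.} Fix $\tilde p\in(p,\gamma)$ and put $d=\dist(z,S)$. We have $x(t-\delta)=z-(1+\delta\gamma/t)u$. Testing with $y=P_Sz$ gives
\[
\E\le d^2+k_t\big(d+(1+\gamma/t)\|u\|\big)^2 .
\]
Here $k_t\to a/\gamma<a/\tilde p$, and the error bound gives $\|g\|^2\ge cd^{2/\mu}$. By \eqref{Edec} and Young's inequality, for large $t$,
\[
\E'\le-\frac{2\tilde p}t\E+\frac Ctd^2-cd^{2/\mu}\le-\frac{2\tilde p}t\E+Ct^{-1-\nu}.
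\]
Since $2p\le\nu$, we get $(t^{2p}\E)'\le(C-c\,t^{2p}\E)/t$ for large $t$. Hence $t^{2p}\E$ is bounded.

\emph{Case 2: $p\le\nu$ and $p<m:=\min\{a,\gamma\}$.} Let $\theta\in(0,1)$ be a small number, chosen below. The constants $C$ do not depend on $\theta$. For large $t\ge\theta^{-2}$, put $\hat t=t+\lceil\theta t\rceil$ and $R=\sqrt{\E(t)}$. Let $\mathsf M$ denote the mean over $s\in[t,\hat t)$ with weight $\ell_s$, and let $\bar z=\mathsf Mz$.

We first show that $\bar z$ is close to $S$. Let $v=(\Id+\theta^3tB)^{-1}\bar z$. Then $\|v-y_t\|\le\|\bar z-y_t\|\le CR$, so $v$ stays in a fixed bounded set. By monotonicity and \eqref{FO},
\[
2\ell_s\langle Bv,z-v\rangle\le2\ell_s\langle g,z-v\rangle=-(\|z-v\|^2)'+\delta\|z'\|^2-2a_s\langle u,z-v\rangle .
\]
Integrate over $[t,\hat t)$. By \eqref{Edec}, \eqref{ball} and $\|z'\|^2\le CD$, the right side contributes at most $CR^2$. Since $Bv=(\bar z-v)/(\theta^3t)$, the left side contributes at least $2\theta^{-2}\|\bar z-v\|^2$. Thus $\|\bar z-v\|\le C\theta R$ and $\|Bv\|\le CR/(\theta^2t)$. The error bound gives $\dist(v,S)\le C(R/(\theta^2t))^\mu$. Consequently there is $L_\theta$ such that
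\begin{equation}\label{mean}
R\ge L_\theta t^{-\nu}\quad\Longrightarrow\quad\dist(\bar z,S)\le C\theta R .
\end{equation}

Suppose that $R\ge L_\theta t^{-\nu}$. Put $V=\mathsf M\|z-\bar z\|^2$ and $W=\|x(t)-\bar z\|^2$. For $s\in[t,\hat t)$, both $x(s)$ and $x(s-\delta)$ lie within $C\theta R$ of $x(t)$, and $|k_s-a/\gamma|\le C\theta$. With $y=P_S\bar z$, \eqref{mean} gives
\[
\E(\hat t)\le\mathsf ME_y\le V+\frac a\gamma W+C\theta R^2,\qquad\text{while}\qquad
\mathsf M\|u\|^2\ge V+W-C\theta R^2 .
\]
Hence $a\,\mathsf M\|u\|^2\ge m\E(\hat t)-C\theta R^2$. On the other hand, \eqref{Edec} gives $R^2-\E(\hat t)\ge2a\theta\,\mathsf M\|u\|^2-C\theta^2R^2$. Combining the two,
\[
(1+2m\theta)\E(\hat t)\le(1+C\theta^2)\E(t).
\]
As $p<m$, we can fix $\theta$ with $(1+\theta+\theta^2)^{2p}(1+C\theta^2)\le1+2m\theta$. Then $\hat t^{2p}\E(\hat t)\le t^{2p}\E(t)$.

If instead $R<L_\theta t^{-\nu}$, then $\hat t^{2p}\E(\hat t)\le3^{2p}L_\theta^2$. Iterating $t\mapsto\hat t$, and using that $\E$ is nonincreasing between these times, we conclude that $t^{2p}\E$ is bounded. This proves (i).

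We now know that $\int_s^\infty D\le Cs^{-2p}$. So \eqref{W2} gives $\|g(t)\|^2\le Ct^{-1-2p}$, which is (ii) for $a\le p$. Splitting \eqref{W3} into dyadic intervals gives
\[
t^{2a}\|g(t)\|^2\le C\sum_{\sqrt t/2\le2^j\le2t}4^{j(a-1-p)} .
\]
The sum has order $t^{a-1-p}$, $\log t$ or $t^{2(a-1-p)}$, according as $a<1+p$, $a=1+p$ or $a>1+p$. This proves (ii) for $a>p$.
\end{proof}

\section{Convergence analysis of the inertial algorithm}\label{sec4}

\begin{theorem}\label{thD}
Let $\alpha\ge\gamma+1$ and $\beta<2\gamma(\rho+\eta)$. Let $(x_n,z_n)$ be generated by \eqref{AL} from any $x_0,x_1\in\HH$.
\begin{enumerate}
\item[(i)] If $a>0$, then $\sum n\|x_n-x_{n-1}\|^2<\infty$. If $a\ne1$, then $\sum n^{\bar a}\|\A_\eta(z_n)\|^2<\infty$; for $a=1$ this holds with weight $n/\log(n+1)$. In all cases $\sum n^{1+\bar a}\|\A_\eta(z_{n+1})-\A_\eta(z_n)\|^2<\infty$.
\item[(ii)] $\|\A_\eta(z_n)\|=o(n^{-(1+\bar a)/2})$. If $a>0$, then $\|x_n-x_{n-1}\|=o(1/n)$.
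\item[(iii)] $x_n$ and $z_n$ converge weakly to the same point $x_\infty\in S$.
\item[(iv)] If $a>0$, $\A$ satisfies $(\mathrm{EB}_\nu)$ and $p$ satisfies \eqref{adm}, then
\[
\|x_n-x_\infty\|+\|z_n-x_\infty\|+n\|x_n-x_{n-1}\|=O(n^{-p}),\qquad\|\A_\eta(z_n)\|=O(n^{-q(p)}).
\]
The last bound has an extra factor $\sqrt{\log n}$ when $a=1+p$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to prove Lemmas~\ref{energy} and~\ref{incr} for $\delta=1$, since the remaining proofs of Section~\ref{sec3} cover this case. The condition on $\beta$ says that $2\sigma>1$. As $\ell_n\to1$, Young's inequality gives, for large $n$,
\begin{equation}\label{young}
\|v_1+\ell_nv_2\|^2-2\sigma\ell_n\|v_2\|^2\le C\|v_1\|^2-c\|v_2\|^2\qquad(v_1,v_2\in\HH).
\end{equation}

\emph{Proof of Lemma~\ref{energy}.} By \eqref{FO}, cocoercivity and \eqref{young},
\[
\|z_{n+1}-y\|^2-\|z_n-y\|^2\le-2a_n\langle z_n-y,u_n\rangle+Ca_n^2\|u_n\|^2-c\|g_n\|^2 .
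\]
The sequence $k_n$ is positive and decreasing, so
\[
k_{n+1}\|x_n-y\|^2-k_n\|x_{n-1}-y\|^2\le2k_n\langle x_n-y,x_n-x_{n-1}\rangle=2a_n\langle x_n-y,u_n\rangle .
\]
Add the two inequalities and use $a/n\le a_n\le C/n$.

\emph{Proof of Lemma~\ref{incr}.} Keep the notation $Z,X,U,F,\Phi$, and let $n\ge\max\{h,t_1\}$. By \eqref{FO},
\[
Z'=-a\Delta_hw-\ell_{n+h}\Delta_hg+e,\qquad e:=-\alpha(\gamma+1)\Delta_h(w/n)+(\ell_n-\ell_{n+h})g .
\]
Put $M=\|Z\|+\|X\|+\frac hn\|u\|+h\|g\|$. By \eqref{X}, $\|\Delta_hw\|\le M/n$. Since $\Delta_h(w/n)=\frac{\Delta_hw}{n+h}-\frac{hw}{n(n+h)}$, we also have $\|e\|\le CM/n^2$. Cocoercivity and \eqref{young} give
\[
\|Z_{n+1}\|^2-\|Z_n\|^2\le-2a\langle Z_n,\Delta_hw_n\rangle-c\|\Delta_hg_n\|^2+CM_n^2/n^2 .
\]
Next, $X_n-X_{n-1}=\gamma\Delta_hw_n$, so
\[
-\frac a\gamma\big(\|X_n\|^2-\|X_{n-1}\|^2\big)=-2a\langle X_n,\Delta_hw_n\rangle+a\gamma\|\Delta_hw_n\|^2 .
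\]
By \eqref{X}, \eqref{Phi} and $U_n\le U_{n+1}+\|u_n\|^2$, we have $M_n^2/n^2\le4\Phi_n/n^2+CF_n$. Adding the last two displays and using \eqref{alg}, we arrive at
\[
\Phi_{n+1}\le\tau_n\Phi_n-c\|\Delta_hg_n\|^2+CF_n,\qquad\tau_n:=1-\frac{2a}{n+h}+\frac C{n^2}.
\]
For $t_1$ large we have $\tau_n\ge1/2$. Define $\pi_r=r^{2a}$ and $\pi_{n+1}=\pi_n/\tau_n$. Then $\log\tau_n=-2a\log\frac{n+1+h}{n+h}+O(n^{-2})$ uniformly in $h$. As $h\le r$, this gives $\pi_n\asymp n^{2a}$ uniformly in $h$ and $r$. Multiply the recursion by $\pi_{n+1}$ and sum over $r\le n<t$. As before, $\int_r^ts^{2a}F\le Ch^2\int_r^{t+h}s^{2a-2}D$, and \eqref{Phi} completes the proof.
\end{proof}

\begin{remark}
For $a>1$, parts (i)--(iii) contain the discrete theorem of \cite{Tan2}. If $\gamma>\nu$ and $a>1+\nu$, part (iv) gives $\|x_n-x_\infty\|=O(n^{-\nu})$ and residual $O(n^{-1-\nu})$. The first exponent is twice that of \cite{BLT}. The second equals that of the restarted method in \cite{PR}.
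\end{remark}

\section{Examples and optimality of the estimates}\label{sec5}

\begin{theorem}\label{sharp}
Fix $\alpha,\beta,\gamma>0$, $\rho\in\mathbb R$ and $\eta>\max\{-\rho,0\}$. For both \eqref{DS} and \eqref{AL}, each behaviour below occurs for some maximally $\rho$-comonotone operator with a zero, on a separable Hilbert space, and some initial data. In (ii)--(v) we assume $\beta<2\gamma(\rho+\eta)$ for \eqref{AL}. In (iii)--(v), $a>0$ and $\nu>0$ are given, and the operator satisfies $(\mathrm{EB}_\nu)$.
\begin{enumerate}
\item[(i)] If $a<0$: $\|x(t)\|\to\infty$. For \eqref{AL} this also occurs if $\beta\ge2\gamma(\rho+\eta)$.
\item[(ii)] If $a\ge0$ and $0<\varepsilon(t)\to0$: $\|g\|$ is not $O(\varepsilon(t)t^{-(1+\bar a)/2})$. If $0\le a\le1$: $\int^\infty t\|g\|^2=\infty$.
\item[(iii)] If $s>1+p_*$: $\|x'\|$ is not $O(t^{-s})$.
\item[(iv)] If $s>q(p_*)$, and $\gamma\ge p_0$ or $a\ge\gamma+1$: $\|g\|$ is not $O(t^{-s})$.
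\item[(v)] If $\min\{a,\gamma\}>\nu$: the velocity and residual bounds with $p=\nu$, including the logarithm, are attained up to constants at all large times.
\end{enumerate}
\end{theorem}

The proof uses three examples. By Section~\ref{sec2}, it suffices to construct $\sigma$-cocoercive maps $B$. We regard complex Hilbert spaces as real ones. Fix $K\ge2\sigma$ with $2/K<\inf\{|1-\alpha/n|:n\ge1,\ n\ne\alpha\}$, and put
\[
\lambda(\omega):=\frac{i\omega}{1+iK\omega}\qquad(0<\omega\le1).
\]
Then $\lambda=i\omega+O(\omega^2)$, $|\lambda|\asymp\omega$ and $\operatorname{Re}\lambda=K|\lambda|^2$. So multiplication by $\lambda$ is $K$-cocoercive. A sum of two $K$-cocoercive maps is $K/2$-cocoercive, and hence $\sigma$-cocoercive.

\begin{example}[Independent rotations]\label{ex1}
Let $a\ge0$, $\sigma>\delta/2$ and $\HH=\mathbb C$, and let $B=\lambda=\lambda(\omega)$ with $\omega$ small. Start from $z(t_0)=1$ and $w(t_0)=-\lambda/\alpha$. All constants are independent of $\omega$. Gronwall's inequality on $[t_0,t_1]$ and Lemma~\ref{energy} give $|z|\le C_1$. We claim that there are $c_0,c_1>0$ such that
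\begin{align}
&|g(t)|\ge c\omega\ \text{ and }\ |w(t)|\ge c\omega&&\text{for }t\le c_0/\omega,\label{low1}\\
&|g(t)|\ge c\omega(\omega t)^{-a}&&\text{for }c_0/\omega\le t\le c_1/\omega^2,\ \text{ if }a<\gamma+1.\label{low2}
\end{align}
Put $f=g+aw$, $W=(\gamma+1)w$ and $Y=f+W=g+\alpha w$. The equations become
\[
g'=-\lambda\Big(f+\frac{\delta(\gamma+1)}tY\Big),\qquad f'=g'-\frac atY,\qquad W'=-\frac{\gamma+1}tY,\qquad Y'=g'-\frac\alpha tY .
\]
As $Y(t_0)=0$, we get $|Y(t)|+|g(t)-\lambda|\le C\int_{t_0}^t|g'|\le C\omega\int_{t_0}^t(|g|+|Y|)$. By Gronwall's inequality this is at most $C\omega^2t$ for $t\le1/\omega$. This proves \eqref{low1} for small $c_0$. It also shows that $|f|$ and $|W|$ both equal $\frac{\gamma+1}\alpha|\lambda|(1+O(c_0))$ for $t\le c_0/\omega$.

Suppose $0<a<\gamma+1$. Put $b=a/(\gamma+1)$ and $P=|f|^2-b|W|^2$. For small $c_0$ we have $P\ge c\omega^2$ when $t\le c_0/\omega$. The equations and $\omega/t\le\omega^2+t^{-2}$ give
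\[
P'\ge-\frac{2a}tP+\frac{2a(1-b)}t|W|^2-C(\omega^2+t^{-2})(P+2|W|^2).
\]
If $c_1$ and $\omega$ are small, the total coefficient of $|W|^2$ is nonnegative for $c_0/(2\omega)\le t\le c_1/\omega^2$. Hence $P\ge c\omega^2(\omega t)^{-2a}$ there. Since $P>0$, we have $|g|=|f-bW|\ge(1-\sqrt b)|f|\ge c\sqrt P$, which is \eqref{low2}.

Suppose $a=0$. From $|g|\le C\omega$ and $tw'=-\alpha w-g$ we get $|Y|\le C\omega$. So $g'=-\lambda g+O(\omega^2/t)$, and $|g(t)|\ge c\omega-C\omega^2\log(1/\omega)$ for $t\le\omega^{-2}$. This again gives \eqref{low2}.

Now let $\omega_j=2^{-j}$ for $j\ge j_0$, with $j_0$ large. On $\ell^2$ let $\Lambda=\operatorname{diag}(\lambda(\omega_j))$. Multiplying the $j$th scalar solution by $b_j$, where $(b_j)\in\ell^2$, gives a solution for $B=\Lambda$. By \eqref{low1} and \eqref{low2}, there are times $t_j\asymp2^j$ if $a>1$, and $t_j\asymp4^j$ if $a\le1$, with
\begin{equation}\label{low3}
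t_j^{(1+\bar a)/2}\|g(t_j)\|\ge c|b_j|.\qquad\text{If }a\le1,\text{ also }\int^\infty t\|g\|^2\ge c\sum_jj|b_j|^2 .
\end{equation}

For an example with an error bound, take $b_j=\omega_j^\nu$ and
\[
B=\Lambda+\tfrac1K(\Id-P_{\KK}),\qquad\KK=\{y:|y_j|\le C_1\omega_j^\nu\text{ for all }j\}.
\]
The solution lies in $\KK$, so it is unchanged. In each coordinate the added term is a nonnegative multiple of $y_j$. Therefore $|(By)_j|\ge\max\{c\omega_j|y_j|,(|y_j|-C_1\omega_j^\nu)/K\}$. Splitting the coordinates at $\omega_j=\epsilon\le1$ gives $\|y\|\le C(\|By\|/\epsilon+\epsilon^\nu)$. Optimizing in $\epsilon$ proves $(\mathrm{EB}_\nu)$ with $S=\{0\}$. For large $t$, \eqref{low1} and \eqref{low2} give
\begin{equation}\label{low4}
\|x'\|,\ \|g\|\ge ct^{-1-\nu};\qquad
\|g\|^2\ge ct^{-2a}\!\!\sum_{c_0/t\le\omega_j\le\sqrt{c_1/t}}\!\!\omega_j^{2(1+\nu-a)}\quad\text{if }a<\gamma+1 .
\end{equation}
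The last expression has order $t^{-1-a-\nu}$ if $a<1+\nu$, and order $t^{-2-2\nu}\log t$ if $a=1+\nu$.
\end{example}

For $0<a<\nu$ these lower bounds do not match Theorem~\ref{thEB}. We close the gap by coupling the frequencies.

\begin{example}[Transfer to lower frequencies]\label{ex2}
Let $a\in\mathbb R$, $p>a$ with $p\neq0$, and $\frac12<\vartheta<1$. We construct $B$ with $B0=0$, and a solution for large $t$, such that
\begin{equation}\label{casc}
\|x\|\asymp t^{\vartheta-1-p},\qquad\|x'\|\asymp t^{-1-p},\qquad\|g\|\asymp t^{-\vartheta-p}.
\end{equation}
If $p>0$, then $B$ will satisfy $(\mathrm{EB}_{p/\vartheta})$. Step 5 deals with the initial time. We work in $\HH=L^2((0,1);\mathbb C)$ with variable $\xi$, and $\Lambda$ is multiplication by $\lambda(\xi)$.

\emph{Step 1: the profile.} For a real function $\varphi(\zeta)$ on $(0,\infty)$, put $\chi=(p-a-\frac\vartheta2)\varphi-\vartheta\zeta\,\partial_\zeta\varphi$. We claim that some $\varphi\in C_c^\infty(0,\infty)$ satisfies
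\begin{equation}\label{prof}
\int_0^\infty(1-\cos\tau\zeta)\,\varphi\chi\,d\zeta\ge c\min\{1,\tau^2\}\qquad(\tau\ge0).
\end{equation}
For $\varphi=e^{-\zeta/2}$, the integral equals
\[
\frac{(p-a)\tau^2}{1+\tau^2}+\frac{\vartheta\tau^2}{(1+\tau^2)^2}.
\]
Multiply this function by $\psi(\zeta/L)-\psi(L\zeta)$, where $\psi$ is smooth, $\psi=1$ on $[0,1]$ and $\psi=0$ on $[2,\infty)$. As $L\to\infty$, the products $\varphi\chi$ converge in $L^1((1+\zeta^2)d\zeta)$ by dominated convergence. Since $1-\cos\tau\zeta\le2(1+\zeta^2)\min\{1,\tau^2\}$, a large $L$ gives \eqref{prof}. Fix this $\varphi$. Integration by parts gives $\int\varphi\chi=(p-a)\int\varphi^2>0$.

\emph{Step 2: the curve.} Call $f(t,\zeta)$ \emph{admissible} if it is smooth for large real $t$, its $\zeta$-support lies in a fixed compact subset of $(0,\infty)$, and all $(t\partial_t)^j\partial_\zeta^kf$ are bounded. For large $t$ define $[f](t)\in\HH$ by
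\[
[f](t)(\xi):=t^{\vartheta/2}f(t,t^\vartheta\xi)e^{-it\xi},\qquad\text{so that}\quad\|[f](t)\|=\|f(t,\cdot)\|_{L^2}.
\]
Below, $f_1,f_2,f_3$ denote admissible functions. For real $s$,
\begin{equation}\label{rule}
(t^{-s}[f])'=-i\xi\,t^{-s}[f]+t^{-s-1}\big[(\tfrac\vartheta2-s)f+\vartheta\zeta\partial_\zeta f+t\partial_tf+\delta t^{1-2\vartheta}f_1\big].
\end{equation}
For $\delta=0$ this is the chain rule. For $\delta=1$ it follows from Taylor's formula with integral remainder. Indeed, the second derivative is $t^{-s-2\vartheta}[\tilde f]$ with $\tilde f$ admissible, and bounded time shifts preserve this form. The same argument applies to backward differences.

Define $x(t):=t^{\vartheta-1-p}[i\gamma\varphi/\zeta]$. Define $u$, $z=x+u$ and $g$ by the two equations \eqref{FO}, and put $v:=g-\Lambda z$. On the supports we have $\ell_t^{-1}i\xi-\lambda(\xi)=O(t^{-2\vartheta})$. Two applications of \eqref{rule} give
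\[
z=t^{-p}[\varphi+t^{-\varsigma}f_2],\qquad v=t^{-p-1}[\chi+t^{-\varsigma}f_3],\qquad\varsigma:=\min\{1-\vartheta,2\vartheta-1\}>0 .
\]
In particular \eqref{casc} holds, and $\langle v,z\rangle\ge ct^{-2p-1}$ for large $t$.

\emph{Step 3: cocoercivity.} We show that, for a large integer $T$, the set
\[
G=\{(z(t),v(t)):t\ge T\}\cup\{(0,0)\}
\]
is $K$-cocoercive. Comparison with $(0,0)$ is immediate, since $\|v\|^2\le Ct^{-2p-2}$. Let $T\le s<t$, put $\tau=(t-s)t^{-\vartheta}$ and $\bar\tau=\min\{1,\tau\}$, and let $\epsilon\in(0,\frac12)$.

Suppose first that $t-s\le\epsilon t$. If $T^{\vartheta-1}\le\epsilon$, then $(t-s)/t\le\epsilon\bar\tau$. The time derivatives of $e^{it\xi}z(t)$ and $e^{it\xi}v(t)$ have norms $O(t^{-p-1})$ and $O(t^{-p-2})$. Therefore
\begin{align*}
z(t)-z(s)&=(1-e^{i(t-s)\xi})z(t)+O(\epsilon\bar\tau t^{-p}),\\
v(t)-v(s)&=(1-e^{i(t-s)\xi})v(t)+O(\epsilon\bar\tau t^{-p-1}).
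\end{align*}
On the supports, $|1-e^{i(t-s)\xi}|^2=2(1-\cos\tau\zeta)\le C\bar\tau^2$. By \eqref{prof},
\[
\langle v(t)-v(s),z(t)-z(s)\rangle\ge(c-C\epsilon-Ct^{-\varsigma})\bar\tau^2t^{-2p-1},\qquad
\|v(t)-v(s)\|^2\le C\bar\tau^2t^{-2p-2}.
\]
Fix $\epsilon$ small. The required inequality then holds for large $T$.

Suppose next that $t-s>\epsilon t$. The products $\langle v(t),z(s)\rangle$ and $\langle v(s),z(t)\rangle$ vanish unless $s\ge ct$, because the supports are otherwise disjoint. If $s\ge ct$, one integration by parts against $e^{-i\tau\zeta}$ bounds them by $Ct^{-2p-1}/\tau$, where $\tau\ge\epsilon t^{1-\vartheta}\to\infty$. Hence, for large $T$,
\[
\langle v(t)-v(s),z(t)-z(s)\rangle\ge c(t^{-2p-1}+s^{-2p-1})\ge K\|v(t)-v(s)\|^2 .
\]

Lemma~\ref{kir} with $\KK=\HH$ extends $G$ to a $K$-cocoercive map $N$. For any such extension, $B=\Lambda+N$ satisfies $B0=0$ and $Bz(t)=g(t)$. So $x$ is a solution for $t\ge T$.

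\emph{Step 4: an extension with an error bound.} Let $p>0$ and $\tilde\nu=p/\vartheta$. Consider the closed convex sets
\[
V=\{y:\|\xi^{-\tilde\nu}y\|\le c_2\},\qquad\KK=\{y:\|\xi^{-\tilde\nu}y\|\le C_2\}.
\]
On the supports at time $t$ we have $\xi^{\tilde\nu}\asymp t^{-p}$. So $|\langle v(t),y\rangle|\le Cc_2t^{-2p-1}$ for $y\in V$. For small $c_2$ and large $T$, the set $G\cup(V\times\{0\})$ is therefore still $K$-cocoercive. For large $C_2$, the set $\KK$ contains $V$ and all points $z(t)-2Kv(t)$. By Lemma~\ref{kir}, we may choose $N$ so that $N=0$ on $V$ and $\Id-2KN$ maps into $\KK$.

Let $y\in\HH$ and let $r>0$ satisfy $\|By\|\le r$. Monotonicity of $N$ and $\Lambda$ gives
\begin{equation}\label{eb1}
c_2\|\xi^{\tilde\nu}Ny\|=\sup_{\tilde y\in V}\langle Ny,\tilde y\rangle\le\langle Ny,y\rangle\le\langle By,y\rangle\le r\|y\| .
\end{equation}
Moreover,
\begin{equation}\label{eb2}
(1+2K\lambda)y-2KBy=y-2KNy\in\KK,\qquad|1+2K\lambda|\ge1 .
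\end{equation}
Let $0<\epsilon\le1$. Use \eqref{eb2} on $\{\xi\le\epsilon\}$. On $\{\xi>\epsilon\}$, use $\lambda y=By-Ny$ and \eqref{eb1}. We obtain
\[
\|\mathbf 1_{\xi\le\epsilon}\,y\|\le2Kr+C_2\epsilon^{\tilde\nu},\qquad
\|\mathbf 1_{\xi>\epsilon}\,y\|\le\frac{C_3r}\epsilon+\frac{C_3r}{\epsilon^{1+\tilde\nu}}\|y\| .
\]
For small $r$, choose $\epsilon^{1+\tilde\nu}=2C_3r$. Then $\|y\|\le Cr^{\tilde\nu/(1+\tilde\nu)}$. Thus $S=\{0\}$ and $(\mathrm{EB}_{\tilde\nu})$ holds.

\emph{Step 5: the initial time.} For $\delta=0$, solve \eqref{DS} backwards from $T$ to $t_0$.

For $\delta=1$ and $p>0$, we also solve backwards. Given $x_n$ and $x_{n+1}$, we need $z_n$ with
\[
(1-\alpha/n)(z_n-x_n)-Bz_n=\tfrac n\gamma(x_{n+1}-x_n),
\]
and we then set $x_{n-1}=x_n-\frac\gamma n(z_n-x_n)$. If $n\ne\alpha$, a solution exists by the contraction principle, since $B$ is $2/K$-Lipschitz. If $n=\alpha$, we use that $B$ is onto. Indeed, \eqref{eb2} gives $\|y\|\le2K\|By\|+C_2$, and a maximally monotone map with $\|By\|\to\infty$ as $\|y\|\to\infty$ is surjective \cite[Chapter 21]{BC}.

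For $\delta=1$ and $p<0$, we add one coordinate; this keeps the lower bounds in \eqref{casc}. Set $x_n=0$ for $0\le n<T$, and define $z_n,g_n$ by \eqref{FO} for all $n\ge1$. They are unchanged for $n>T$. Put $(z_\infty,g_\infty)=(0,0)$ and
\[
Q(m,n)=\langle g_n-g_m,z_n-z_m\rangle-\sigma\|g_n-g_m\|^2 .
\]
Then $Q(m,n)\ge0$ for $T<m,n\le\infty$. For $m\le T$ and large $n$ the supports are disjoint, so $Q(m,n)=Q(m,\infty)+Q(n,\infty)$. Hence $Q$ is bounded below.

Let $(\hat x_n,\hat z_n)$ be the real solution for the map $y\mapsto ly$, with $\hat x_0=\hat x_1=1$ and $0<l<\min\{1,1/\sigma\}$. Then $\hat z_n$ is a polynomial in $l$ of exact degree $n-1$. So we can choose $l$ for which the $\hat z_n$ are nonzero and pairwise distinct. With $d_n=\gamma/(n+1+\gamma)$, for large $n$ we have
\[
|\hat z_{n+1}|\le(1-l/2)|\hat z_n|+|a_n||\hat x_n|,\qquad|\hat x_{n+1}|\le(1-d_n)|\hat x_n|+d_n|\hat z_{n+1}| .
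\]
For small $\epsilon>0$, the quantity $|\hat x_n|+\epsilon|\hat z_n|$ therefore eventually contracts by the factor $1-d_n/2$ at each step. Thus $\hat z_n\to0=:\hat z_\infty$. It follows that $|\hat z_n-\hat z_m|\ge c$ whenever $m\le T$ and $m\ne n\le\infty$. For large $L$ we then have
\[
Q(m,n)+L^2l(1-\sigma l)|\hat z_n-\hat z_m|^2\ge0\qquad\text{for all }m,n\le\infty .
\]
This says that the pairs $((z_n,L\hat z_n),(g_n,Ll\hat z_n))$ form a $\sigma$-cocoercive set over $\HH\times\mathbb R$. Extend it by Lemma~\ref{kir}. The extension vanishes at the origin, and $(x_n,L\hat x_n)$ solves \eqref{AL} for all $n\ge1$.
\end{example}

\begin{example}[Multiples of the identity on $\mathbb R$]\label{ex3}
Let $a>0$, $\sigma>\delta/2$ and $By=ly$ with $l>0$ small. Start from $x(t_0)=z(t_0)=1$. By continuity in $l$, both $x$ and $z$ stay positive up to a fixed time beyond which $a_t+l\ell_t<1$. Afterwards \eqref{FO} preserves positivity, and its first equation gives $x(t)\ge ct^{-\gamma}$. By Theorems~\ref{thC} and~\ref{thD}, $x$ and $z$ tend to $0$. So $x'$ is not $o(t^{-1-\gamma})$. Neither is $g=lz$: otherwise $z'=a_t(x-z)-\ell_tg$ would eventually be positive, contradicting $0<z\to0$.

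Next let $\delta=1$ and $\sigma\le\frac12$. The map $By=2y$ is $\sigma$-cocoercive, and \eqref{AL} reads
\[
x_{n+1}=\Big(1+\frac\alpha n\Big)x_{n-1}-\frac{\alpha+2\gamma}nx_n .
\]
Starting from $x_0=1$ and $x_1=-1$, the signs alternate and $|x_{n+1}|\ge(1+\alpha/n)|x_{n-1}|$. Hence $|x_n|\to\infty$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{sharp}]
(i) Use Example~\ref{ex2} with $a<p<0$ and $\vartheta>1+p$, and the second part of Example~\ref{ex3}.

(ii) In \eqref{low3}, take $b_j=\sqrt{\varepsilon(t_j)}$ on a sufficiently sparse infinite set of indices, and $b_j=0$ elsewhere. For the integral, take $b_j=1/j$.

(v) This follows from \eqref{low4}, since $a\le1+\nu$ and $\nu<\gamma$ imply $a<\gamma+1$.

For (iii) and (iv), note that Example~\ref{ex2} satisfies $(\mathrm{EB}_\nu)$ whenever $p>\max\{a,\nu/2\}$ and $\vartheta$ is close enough to $\frac12$.

(iii) The number $s-1$ exceeds at least one of $\nu$, $\max\{a,\nu/2\}$ and $\gamma$. Use Example~\ref{ex1}, \ref{ex2} or~\ref{ex3}, respectively.

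(iv) Suppose $\gamma\ge p_0$. If $a\ge\nu$, then $p_*=\nu\le\gamma$ and \eqref{low4} applies. If $a<\nu$, then $p_*=\max\{a,\nu/2\}$ and $q(p_*)=p_*+\frac12$, so we use Example~\ref{ex2} with $p+\vartheta<s$. Finally, if $\gamma<p_0$ and $a\ge\gamma+1$, then $q(p_*)=1+\gamma$ and Example~\ref{ex3} applies.
\end{proof}

\section{Conclusion}\label{sec6}

The system \eqref{DS} converges for every maximally $\rho$-comonotone operator with a zero exactly when $\alpha\ge\gamma+1$. For the algorithm \eqref{AL}, the exact condition is $\alpha\ge\gamma+1$ together with $\beta<2\gamma(\rho+\eta)$. Under a H\"older error bound and $\alpha>\gamma+1$, both converge strongly, and the worst-case velocity exponent is $1+p_*$.

Two questions remain open. When $\gamma<p_0$ and $a<\gamma+1$, we have proved that the residual exponent is at least $q(p_*)$, but not that it equals $q(p_*)$. Also, when $p=p_*$ does not satisfy \eqref{adm}, we have not decided whether the limiting exponents are attained.

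\begin{thebibliography}{99}
\bibitem{Alecsa} C.D. Alecsa, S.C. L\'aszl\'o, T. Pin\c ta, An extension of the second order dynamical system that models Nesterov's convex gradient method, Appl. Math. Optim. 84 (2021).
\bibitem{ABN} H. Attouch, R.I. Bo\c t, D.-K. Nguyen, Fast convex optimization via time scale and averaging of the steepest descent, arXiv:2208.08260.
\bibitem{AP} H. Attouch, J. Peypouquet, Convergence of inertial dynamics and proximal algorithms governed by maximally monotone operators, Math. Program. 174 (2019).
\bibitem{ADR} J.-F. Aujol, C. Dossal, A. Rondepierre, Optimal convergence rates for Nesterov acceleration, SIAM J. Optim. 29 (2019).
\bibitem{Baillon} J.-B. Baillon, Un th\'eor\`eme de type ergodique pour les contractions non lin\'eaires dans un espace de Hilbert, C. R. Acad. Sci. Paris S\'er. A-B 280 (1975).
\bibitem{BDP} S. Bartz, M.N. Dao, H.M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, J. Global Optim. 82 (2022).
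\bibitem{BC} H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
\bibitem{BMW} H.H. Bauschke, W.M. Moursi, X. Wang, Generalized monotone operators and their averaged resolvents, Math. Program. 189 (2021).
\bibitem{BT} H.H. Bauschke, T.T. Tung, Ces\`aro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491.
\bibitem{BLT} J.M. Borwein, G. Li, M.K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, SIAM J. Optim. 27 (2017).
\bibitem{BCF} R.I. Bo\c t, E. Chenchene, J.M. Fadili, Fast Krasnoselskii--Mann method with overrelaxation and preconditioners, arXiv:2411.18574.
\bibitem{BCN} R.I. Bo\c t, E.R. Csetnek, D.-K. Nguyen, Fast Optimistic Gradient Descent Ascent (OGDA) method in continuous and discrete time, Found. Comput. Math. 25 (2025).
\bibitem{BN} R.I. Bo\c t, D.-K. Nguyen, Fast Krasnosel'skii--Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$, SIAM J. Numer. Anal. 61 (2023).
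\bibitem{MS} Convergence rates of inertial dynamics under metric subregularity, preprint, arXiv:2612.08217.
\bibitem{GL} A. Genel, J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975).
\bibitem{Opial} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967).
\bibitem{PR} J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, ICML, 2022.
\bibitem{Su} W. Su, S. Boyd, E.J. Cand\`es, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res. 17 (2016).
\bibitem{SPR} J.J. Suh, J. Park, E.K. Ryu, Continuous-time analysis of anchor acceleration, NeurIPS, 2023.
\bibitem{Tan1} Z. Tan, R. Hu, Y. Fang, A second order dynamical system method for solving a maximal comonotone inclusion problem, arXiv:2307.03596.
\bibitem{Tan2} Z. Tan, R. Hu, Y. Fang, Solving maximally comonotone inclusion problems via an implicit Newton-like inertial dynamical system and its discretization, arXiv:2405.06332.
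\bibitem{Tan3} Z. Tan, R. Hu, Y. Fang, Strong convergence of an inertial Tikhonov regularized dynamical system governed by a maximally comonotone operator, arXiv:2411.19693.
\bibitem{TangDong} Y. Tang, J. Dong, Accelerated convergence of a second-order dynamical system and its application to splitting algorithms for comonotone inclusions, arXiv:2609.02479.
\bibitem{TD} Q. Tran-Dinh, From Halpern's fixed-point iterations to Nesterov's accelerated interpretations for root-finding problems, arXiv:2203.04869.
\bibitem{YZ} Y.-X. Yuan, Y. Zhang, Symplectic discretization approach for developing new proximal point algorithm, arXiv:2308.03986.
\bibitem{SAHM} S. Zhang, X. Zhou, J. Zhang, SAHM: second-order accelerated Halpern-type method with $o(1/k)$ fixed-point residual rate, arXiv:2611.37074.
\end{thebibliography}

\end{document}
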